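# Two deterministic algorithms for approximate permanents: one entropy-sensitive, one fast

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic strongly polynomial algorithm that approximates the permanent of a nonnegative $n\times n$ matrix within a factor $(1+o(1))\nu^{o(1)}$, where $\nu$ is the number of nonzero terms in the permanent. In particular, the logarithm of the number of perfect matchings of a bipartite graph can be computed within a factor $1+o(1)$. A second algorithm attains the factor $\exp(O(n(\log\log n)^2/\log n))$ of Kudria, Luo and Majid in $O(n^3)$ operations. For entries of polynomial bit length, it attains $\exp(n(\log\log n)^3/\log n)$ in almost linear time. We do not improve the worst-case factor as a function of $n$.

## 1 Introduction

### 1.1 The approximation factor

**Background:** For a nonnegative $n\times n$ matrix $A$ and a permutation $\sigma$, write $A(\sigma)=\prod_i A_{i\sigma(i)}$, so that $per(A)=\sum_\sigma A(\sigma)$. Computing this sum is #P-hard [22]. It has a randomized approximation scheme [14], but no deterministic one is known.

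Linial, Samorodnitsky and Wigderson [17] approximated it within $e^n$ by a deterministic strongly polynomial algorithm with $\tilde O(n^5)$ operations. The factor was lowered to $2^n$ [12], to $2^{n/2}$ [2], and to $c^n$ with $c<\sqrt2$ [1, 18]. Dong and Jain [8] then reached $(1+\epsilon)^n$ for every fixed $\epsilon$. Independently, Kudria, Luo and Majid [16] reached $\exp(O(n(\log\log n)^2/\log n))$.

All these guarantees depend on the dimension alone. For a graph with $2^{\sqrt n}$ perfect matchings, the permitted error dwarfs the answer. The Bethe permanent, on which [12, 2] rest, can miss the whole answer: on a disjoint union of $k$ cycles it equals $1$, while the permanent is $2^k$. Estimating the logarithm of a count is also the goal of Barvinok and Samorodnitsky [3], whose methods are randomized.

**Our results:** We replace the dimension by an entropy. For $0<p\le1$ let

$$per_p(A)=\Big(\sum_\sigma A(\sigma)^p\Big)^{1/p}.$$

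**Theorem 1.1:** *Let $0<\epsilon\le\frac12$ and $p=1/(1+\epsilon)$. For every nonnegative $n\times n$ matrix $A$, a number $f(A)$ with*

$$per(A)\le f(A)\le(1+\epsilon)\,per_p(A)$$

*can be computed deterministically in $n^{O(1)}\exp(\epsilon^{-O(1/\epsilon)})$ elementary operations. The algorithm is strongly polynomial for a suitable $\epsilon=O(\log\log\log n/\log\log n)$.*

If $per(A)>0$, then $per_p(A)=e^{\epsilon H_p}per(A)$, where $H_p$ is the Rényi entropy of order $p$ of the distribution $A(\sigma)/per(A)$. This entropy is at most $\log\nu$. For $0,1$ matrices we obtain an estimate between $per(A)$ and $per(A)^{1+o(1)}$. As far as we know, this was not available in deterministic polynomial time even with exponent $1+\epsilon$ for arbitrarily small fixed $\epsilon$.

The main step shrinks the matrix to a size governed by the entropy. We apply Gaussian elimination with all signs positive, which can only increase the permanent. After a reweighting, the error of one pivot can be bounded in terms of the marginal probabilities in its row (Theorem 4.2). We show that these errors add up to a small fraction of the entropy.

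### 1.2 The running time

**Background:** The subexponential factors come at a large polynomial cost. The algorithm of [8] uses $n^{O(\epsilon^{-2}\log^3(2/\epsilon))}$ operations. That of [16] solves $\tilde O(m)$ assignment problems, where $m$ is the number of nonzero entries. Matrix scaling can be done much faster by flow methods [7], but scaling alone gives only an exponential factor.

**Our results:** A number of flow computations independent of $n$ suffices.

**Theorem 1.2:** *Let $A$ be a nonnegative $n\times n$ matrix with $m\ge n$ nonzero entries, and let $0<\epsilon\le\frac12$. A number $f(A)$ with $per(A)\le f(A)\le e^{\epsilon n}per(A)$ can be computed deterministically in*

$$O(mn+n^2\log n)+m^{1+o(1)}\exp\big(O(\epsilon^{-1}\log^2(1/\epsilon))\big)$$

*elementary operations. If the entries are rationals with $n^{O(1)}$ bits, the first term may be replaced by the input length.*

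Taking $\epsilon=C(\log\log n)^2/\log n$ with $C$ large gives the factor of [16] by a strongly polynomial algorithm with $O(n^3)$ operations. Taking $\epsilon=(\log\log n)^3/\log n$ makes the second term $m^{1+o(1)}$. The smaller of the outputs of Theorems 1.1 and 1.2 satisfies both guarantees.

Like [10, 8, 16], Theorem 1.2 replaces perfect matchings by all matchings. Theorem 3.1 below is a variant of [16, Lemma 6.1]. Theorem 3.2 uses the recursion of [16, Theorem 7.1], which builds on [4, 21]; we repeat its analysis because we need linear time. What is new in Section 3 is the optimization scheme.

## 2 Preliminaries

Logarithms are natural, and $\log$ and $\exp$ act entrywise on matrices. We write $\langle P,\theta\rangle=\sum P_{ij}\theta_{ij}$, with $0\log0=0$. Elementary operations are arithmetic operations and comparisons, as in [17].

For a doubly stochastic $P$, let $S(P)$ be the largest entropy of a random permutation with $\Pr(\sigma(i)=j)=P_{ij}$. The function $S$ is concave and nonnegative. The Gibbs variational principle and convex duality give

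$$\log per_p(A)=\max_P\Big(\langle P,\log A\rangle+\tfrac1pS(P)\Big),\qquad S(P)=\inf_\theta\big(\log per(e^\theta)-\langle P,\theta\rangle\big).\tag{1}$$

By scaling rows, the infimum may be restricted to $\theta$ with zero diagonal. Through (1), Gurvits's form [11] of Schrijver's inequality [19] reads as follows.

**Proposition 2.1:** $S(P)\ge\sum_{ij}\big(-P_{ij}\log P_{ij}+(1-P_{ij})\log(1-P_{ij})\big)$.

For a bipartite graph $G$ with edge weights $w\ge0$, let $Z(w)=\sum_M\prod_{e\in M}w_e$, summed over all matchings. Draw a matching with probability proportional to its weight. Let $\mu_e$ be the probability that it contains $e$, and $q_G(v)$ the probability that it misses $v$. Then $\log Z$ is convex in $\log w$, with gradient $\mu$, and

$$\mu_{uv}=w_{uv}\,q_G(v)\,q_{G-v}(u),\qquad \frac1{q_G(v)}=1+\sum_uw_{uv}\,q_{G-v}(u).\tag{2}$$

**Proposition 2.2:**

1. *[13] $w_{uv}q_G(u)q_G(v)\le\mu_{uv}\le w_{uv}$.*
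2. *[13] The zeros of $t\mapsto Z(tw)$ are negative reals, so $\log Z(tw)$ is concave for $t\ge0$.*
3. *[16] $\sum_{v\ne u}|q_{G-u}(v)-q_G(v)|\le1-q_G(u)$.*

To see part 3, condition on the partner $x$ of $u$. The sum is then at most

$$\sum_x\mu_{ux}\Big(q_{G-u}(x)+\sum_{v\ne u,x}|q_{G-u-x}(v)-q_{G-u}(v)|\Big),$$

and each bracket is at most $1$ by induction.

We use two algorithmic tools.

**Proposition 2.3:** *[5] Consider a network with $m$ arcs whose demands, capacities and costs are integers of absolute value at most $U$. An integral minimum-cost flow can be found deterministically in time $m^{1+o(1)}(\log U)^{O(1)}$.*

**Proposition 2.4:** *(Online gradient descent, see [20].) Let $\mathcal P$ be a polytope in the Euclidean ball of radius $L$ about $0$. Let $x_i$ be the point of $\mathcal P$ nearest to $-\alpha\sum_{j<i}g_j$, where $\|g_j\|\le L$ and $g_j$ may depend on $x_j$. For a suitable $\alpha$ and $N=O(L^4/\zeta^2)$,*

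$$\frac1N\sum_{i=1}^N\langle g_i,x_i-x\rangle\le\zeta\quad\text{for all }x\in\mathcal P.$$

We call this *descent on $\mathcal P$ with accuracy $\zeta$*. Our polytopes have explicit descriptions, and the $g_j$ will lie on a common rational grid. The $x_i$ therefore have polynomial bit length and can be found in polynomial time [15].

## 3 Almost linear time algorithm

Let $E$ be a set of $m$ positions that contains a perfect matching. In this section $A$ has entries $e^{a_e}$ on $E$ and zeros elsewhere, where $|a_e|\le U$ and $U\ge2$. All doubly stochastic matrices are supported on $E$.

Let $1/\epsilon\ge2$ be an integer, and set

$$\xi=\epsilon^4,\qquad D=n/\xi,\qquad\beta=\lceil2\log(1/\epsilon)\rceil.$$

We may assume that the $a_e$ are multiples of $\xi$.

Fix multiples $s_1\ge\dots\ge s_{D+1}$ of $\xi$ with $\log(D/j)-2\xi\le s_j\le\log(D/j)$. Let $\phi$ be the concave function with $\phi(0)=0$ and slope $s_j$ on $[\frac{j-1}D,\frac jD]$, extended linearly at both ends. For doubly stochastic $P$, put $\bar P_e=P_e+1/D$ on $E$. The row and column sums of $\bar P$ are at most $2$.

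### 3.1 The MDF Algorithm

The name stands for monomer-dimer fitting.

**MDF**$(a,\epsilon)$

1. Set $c_1=0$.
2. For $k=1,\dots,N=\epsilon^{-7}$:
   - Find a doubly stochastic $P_k$ that maximizes $\langle a-c_k,P\rangle+\sum_e\phi(P_e)$, with entries that are multiples of $1/D$.
   - Set $b_k=\mathrm{Fit}(P_k)$ and $w_k=\bar P_ke^{b_k}$ (entrywise).
   - Set $c_{k+1}=(1-\epsilon^5)c_k+\epsilon^5b_k$.
3. **Output** the average $Q$ of the $P_k$, and an estimate within $\epsilon n$ of the average of
$$V_k=\log Z(w_k)+\langle P_k,a-\log w_k\rangle.$$

**Fit**$(P)$

1. Set $b=0$.
2. Repeat $\epsilon^{-8}$ times:
   - At the weights $\bar Pe^b$, compute for each $e$ a multiple $\gamma_e$ of $\epsilon^2$ within $O(\epsilon^2)$ of $(\mu_e-P_e)/\bar P_e$.
   - Replace $b_e$ by the point of $[0,\beta]$ nearest to $b_e-\epsilon^5\gamma_e$.
3. **Output** the average of the vectors $b$ at which $\gamma$ was computed.

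### 3.2 Theorems

**Theorem 3.1:** *(Existence of weights) For doubly stochastic $P$ and $\Lambda\ge1$, there is $w$ with $P\le w\le\Lambda P$ and*

$$\log Z(w)-\langle P,\log w\rangle\le S(P)+4n/\sqrt\Lambda.$$

**Theorem 3.2:** *(Evaluation) Suppose the row and column sums of $w$ are at most $\Lambda$, where $\Lambda\ge1$, and let $0<\zeta\le\frac12$. Then all $\mu_e$ can be computed within $\zeta w_e$, and $\log Z(w)$ within $\zeta n$, using $m\exp(O(\sqrt\Lambda\log^2(\Lambda/\zeta)))$ operations on $O(\log(n\Lambda/\zeta))$-bit numbers.*

**Theorem 3.3:** *(Fitting) If $b=\mathrm{Fit}(P)$ and $w=\bar Pe^b$, then*

$$\log Z(w)-\langle P,\log w\rangle\le S(P)+O(\epsilon n).$$

**Theorem 3.4:** *(Number of iterations)* $\log per(A)\le\frac1N\sum_kV_k+O(\epsilon n)$.

**Corollary 3.5:** *For $0<\epsilon\le\frac12$, one can compute a number $V$ and a doubly stochastic $Q$ with*

$$\log per(A)\le V\le\langle Q,a\rangle+S(Q)+\epsilon n\le\log per(A)+\epsilon n$$

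*in time $m^{1+o(1)}(\log U)^{O(1)}\exp(O(\epsilon^{-1}\log^2(1/\epsilon)))$.*

### 3.3 Proofs

**Proof:** Of Theorem 3.1

Work on the support of $P$. For $\lambda\ge1$, let $\omega(\lambda)$ be the minimum of $\log Z(w)-\langle P,\log w\rangle$ over $0<w\le\lambda P$. It is attained, since the objective tends to infinity when some $w_e$ tends to $0$.

At a minimizer, $\mu_e\le P_e$, with equality unless $w_e=\lambda P_e$. Since $w_e\ge\mu_e$, we have $w_e\ge P_e$ in both cases.

If $\mu_{uv}<P_{uv}$, Proposition 2.2(1) gives $\lambda q_G(u)q_G(v)<1$. So one end of this edge has $q_G\le\lambda^{-1/2}$. As $\sum_{e\ni v}(P_e-\mu_e)=q_G(v)$, it follows that

$$\sum_e(P_e-\mu_e)\le2n\lambda^{-1/2}.$$

Let $\lambda'>\lambda$ and $w'\le\lambda'P$. Wherever $\mu_e<P_e$ we have $w'_e/w_e\le\lambda'/\lambda$. Convexity therefore gives

$$\omega(\lambda')\ge\omega(\lambda)-2n\lambda^{-1/2}\log(\lambda'/\lambda).$$

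Integrating, $\omega(\Lambda)\le\lim_{\lambda\to\infty}\omega(\lambda)+4n/\sqrt\Lambda$. Finally take $w=te^\theta$ on the support of $P$ and let $t\to\infty$. By (1), the limit of $\omega$ is at most $S(P)$. ∎

**Proof:** Of Theorem 3.2

Call an edge *heavy* if its weight exceeds a threshold $\kappa$, and *light* otherwise. For $v\notin X$ we estimate $q_{G-X}(v)$ by $r_j(X,v)$, where $r_0=1$ and

$$\frac1{r_j(X,v)}=1+\sum_{uv\text{ heavy},\,u\notin X}w_{uv}\,r_{j-1}(X\cup\{v\},u)+\sum_{uv\text{ light}}w_{uv}\,r_{j-1}(\emptyset,u).$$

Measure errors in $\psi(q)=\log(2/q-1)$. If $1/q=1+t$ with $t=\sum_uw_uq_u$, then $\psi(q)=\log(1+2t)$. By Cauchy-Schwarz,

$$\sum_u\Big|\frac{\partial\psi(q)}{\partial\psi(q_u)}\Big|=\frac{\sum_uw_uq_u(2-q_u)}{1+2t}\le1-\frac{1+t^2/\Lambda}{1+2t}\le1-\frac1{1+\sqrt\Lambda}=:\rho.$$

In the exact recursion (2) for $G-X$, replace the contribution of the light edges by $\sum_{uv\text{ light}}w_{uv}q_G(u)$. The deleted neighbours change $t$ by at most $\kappa|X|$. By Proposition 2.2(3), the others change it by at most $\kappa(|X|+1)$.

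Let $e_j$ be the largest $\psi$-error of $r_j(X,v)$ over $|X|\le J+1-j$. Then

$$e_0\le\log(1+2\Lambda),\qquad e_j\le\rho e_{j-1}+4\kappa(J+1).$$

Rounding errors of size $\kappa$ in $t$ only affect the constant. Take $J=O(\sqrt\Lambda\log(\Lambda/\zeta))$ and $\kappa=\Theta(\zeta/(J\sqrt\Lambda))$, so that $e_J\le\zeta/2$. Since $|dq/d\psi|\le\frac12$, formula (2) yields $\mu_e$ within $\zeta w_e$.

The light sum depends only on $j$ and $v$, so we tabulate it for increasing $j$. Given the tables, one value of $r_j$ costs $(\Lambda/\kappa)^{O(J)}$ operations. We need $O(mJ)$ such values.

The derivative of $\log Z(tw)$ is $\sum_e\mu_e(tw)/t$. It lies in $[0,\Lambda n]$ and is nonincreasing, by Proposition 2.2(2). A Riemann sum with $O(\Lambda/\zeta)$ points, each evaluated with accuracy $\zeta/(2\Lambda)$, gives $\log Z(w)$ within $\zeta n$. ∎

**Proof:** Of Theorem 3.3

The function $G(b)=\log Z(\bar Pe^b)-\langle P,\log\bar P+b\rangle$ is convex, with gradient $\mu-P$.

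Take $w$ from Theorem 3.1 with $\Lambda=e^\beta=\Theta(\epsilon^{-2})$. Let $b^*=\log(w/P)$ on the support of $P$, and $b^*=0$ elsewhere. Then $b^*\in[0,\beta]^E$ and $w\le\bar Pe^{b^*}\le w+\Lambda/D$. Since $\partial\log Z/\partial w_e\le1$,

$$G(b^*)\le S(P)+4\epsilon n+\Lambda m/D=S(P)+O(\epsilon n).$$

We have $|\gamma_e|=O(\epsilon^{-2})$, because $\mu_e\le\Lambda\bar P_e$. One step increases $(b_e-b_e^*)^2$ by at most $-2\epsilon^5\gamma_e(b_e-b^*_e)+O(\epsilon^6)$. Telescoping, the average of $\gamma_e(b_e-b_e^*)$ over the steps is at most $\beta^2\epsilon^3+O(\epsilon)=O(\epsilon)$.

Multiply by $\bar P_e$ and sum over $e$. The errors in $\gamma$ contribute $O(\epsilon^2\beta n)$. Hence the average of $\langle\nabla G(b),b-b^*\rangle$ is at most $O(\epsilon n)$, and convexity finishes the proof. ∎

**Proof:** Of Theorem 3.4

Define $P_{N+1}$ in the same way as the other $P_k$. We first show that for every doubly stochastic $P$,

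$$\langle a-c_k-\log\bar P_k,\;P-P_k\rangle\le3\xi n.\tag{3}$$

By optimality there are supergradients $z_e$ of $\phi$ at $(P_k)_e$ with $\langle a-c_k+z,P-P_k\rangle\le0$. If $(P_k)_e=j/D$, then $z_e\ge s_{j+1}$, and also $z_e\le s_j$ when $j\ge1$. Thus $-\log(\bar P_k)_e-z_e$ is at most $2\xi$, and it is at least $-1/j$ when $j\ge1$. The left side of (3) is therefore at most $2\xi n+m/D\le3\xi n$.

Next, consecutive iterates are close. Add (3) for $k$, with $P=P_{k+1}$, to (3) for $k+1$, with $P=P_k$. All $c_k$ lie in $[0,\beta]^E$, so $\|c_{k+1}-c_k\|_\infty\le\epsilon^5\beta=O(\xi)$. We obtain

$$\langle\log\bar P_{k+1}-\log\bar P_k,\;\bar P_{k+1}-\bar P_k\rangle=O(\xi n).$$

The inequality $(x-y)\log(x/y)\ge(x-y)^2/(x+y)$ and Cauchy-Schwarz now give

$$\sum_e|(P_{k+1}-P_k)_e|=O(\epsilon^2n).\tag{4}$$

Let $\Psi(c)$ be the maximum of $\langle a-c,P\rangle+\sum_e\phi(P_e)$. Then

$$\Psi(c_{k+1})-\Psi(c_k)\le\langle c_k-c_{k+1},P_{k+1}\rangle,\qquad\Psi(c_{N+1})\ge\Psi(0)-\beta n.$$

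Also $\sum_k\langle c_k-c_{k+1},P\rangle=-\langle c_{N+1},P\rangle\le0$. Since $c_k-c_{k+1}=\epsilon^5(c_k-b_k)$, this shows that

$$\frac1N\sum_k\langle c_k-b_k,\;P-P_{k+1}\rangle\le\beta\epsilon^2n.\tag{5}$$

Let $P$ attain the maximum in (1) for $p=1$. As $per(w_k)\le Z(w_k)$,

$$\log per(A)\le\log Z(w_k)+\langle P,a-\log w_k\rangle=V_k+\langle a-\log w_k,\;P-P_k\rangle.$$

Write $a-\log w_k=(a-c_k-\log\bar P_k)+(c_k-b_k)$. Average over $k$ and apply (3), (4) and (5). ∎

**Proof:** Of Corollary 3.5

By Theorem 3.3 and the concavity of $S$, the average of the $V_k$ is at most $\langle Q,a\rangle+S(Q)+O(\epsilon n)$. Add $O(\epsilon n)$ to the output, apply Theorem 3.4, and rescale $\epsilon$.

Finding $DP_k$ is a minimum-cost flow problem with supply $D$ at each row and demand $D$ at each column. Position $e$ gets one arc for each value $s$ among $s_1,\dots,s_D$. Its capacity is the multiplicity of $s$, and its cost is $(c_k)_e-a_e-s$. There are $O(m\xi^{-1}\log D)$ arcs, and the costs have a common denominator with $\epsilon^{-O(1)}$ bits. The time bound follows from Proposition 2.3 and from Theorem 3.2 with $\Lambda=O(\epsilon^{-2})$ and $\zeta=\epsilon^4$. ∎

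## 4 Entropy-sensitive algorithm

In this section $n$ is larger than an absolute constant and $A=e^a$. The matrix $a$ has zero diagonal, and its entries are multiples of $n^{-3}$ in $[-5n\log n,0]$. Let $1/\delta$ be an integer in $[4,n]$, and put $\tau=\delta^{1/\delta}$.

The variable $\theta$ ranges over real matrices with zero diagonal, and $B=e^\theta-I$. For $R\subsetneq[n]$ with complement $K$, put

$$W_R=I+B_{KK}+B_{KR}(I-B_{RR})^{-1}B_{RK},\qquad Y_R(\theta)=\frac{per(W_R)}{\det(I-B_{RR})},$$

provided that $B_{RR}$ has spectral radius less than $1$. Otherwise put $Y_R=\infty$. We say that $R$ has been *eliminated*.

The entries of $W_R-I$ are sums over walks whose interior lies in $R$, and

$$-\log\det(I-B_{RR})=\sum_{j\ge1}\mathrm{tr}(B_{RR}^j)/j.$$

Hence this function and the entries of $\log W_R$ are convex and nondecreasing in $\theta$. For doubly stochastic $P$, define

$$\Phi_R(\theta)=\log Y_R(\theta)-\langle P,\theta\rangle,\qquad S_R(P)=\inf_\theta\Phi_R(\theta).$$

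By (1), $S_\emptyset=S$. Errors will be measured against

$$S^\downarrow(P)=\max\{S(P'):P'\text{ doubly stochastic},\ P'_{ij}\le P_{ij}\text{ for }i\ne j\}.$$

Call $P$ *interior* if its entries are at least $n^{-5}$ and its diagonal entries are at least $\delta/2$. Let $P^0=(1-n^{-3})I+n^{-4}\mathbf 1\mathbf 1^T$. For every doubly stochastic $X$, the matrix $P(X)=(1-\delta)X+\delta P^0$ is interior.

### 4.1 The SCE Algorithm

The name stands for Schur complement elimination.

**SCE**$(a,\delta)$

1. Run descent on the doubly stochastic matrices with accuracy $\delta$. At the iterate $X_i$, compute $(\theta_i,F_i)=\mathrm{Bound}(P(X_i))$ and use $g_i=\theta_i-a$.
2. **Output** $\delta$ plus the average of the numbers $L_i(X_i)$, where
$$L_i(X)=\langle X,a\rangle+\frac{F_i-\langle P(X),\theta_i\rangle}{1-\delta}.$$

**Select**$(P)$

1. Each index $v$ points to an index $c(v)\ne v$ that maximizes $P_{vc(v)}$. The cycles formed by these pointers are disjoint.
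2. On each cycle, erase a pointer with the smallest value of $P_{vc(v)}$, and call its tail $v$ a *root*.
3. Put $d_v=1-P_{vv}$ for roots, and $d_v=1-P_{vv}-P_{vc(v)}$ for all other indices.
4. **Output** $R=\{v\ne1:d_v\le\tau\}$.

**Bound**$(P)$

1. Let $R=\mathrm{Select}(P)$.
2. Run descent on the box $|\theta_{ij}|\le n^{10}$ with accuracy $n^{-3}/2$. At each iterate, choose $\theta$ within $n^{-6}$ of it entrywise, such that $B$ is rational with $n^{O(1)}$ bits.
   - (a) If a row of $B$ indexed by $R$ has sum greater than $1$, let $G$ be that row sum, as a function of $\theta$.
   - (b) Otherwise $B_{RR}$ has row sums less than $1$. Apply Corollary 3.5 to $W_R$ with accuracy $\delta\tau$, obtaining $V$ and $Q$. Record $\theta$ and $F=V-\log\det(I-B_{RR})$. With $Q$ held fixed, let
   $$G=\langle Q,\log W_R\rangle-\log\det(I-B_{RR})-\langle P,\theta\rangle.$$

   In both cases $\nabla G(\theta)$ is an explicit rational vector. The descent is given its normalization, rounded to a fixed grid with Euclidean error at most $n^{-16}$. If the gradient vanishes, it is given $0$.
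3. **Output** a recorded pair that minimizes $F-\langle P,\theta\rangle$ to within $n^{-3}$. Round $\theta$ down and $F$ up to nearby multiples of $n^{-3}$.

### 4.2 Theorems

In Theorems 4.2 to 4.4, $P$ is interior and $s=S^\downarrow(P)$.

**Theorem 4.1:** *(Upper bound) $per(e^\theta)\le Y_R(\theta)$ for all $R$ and $\theta$.*

**Theorem 4.2:** *(One elimination) Let $v\notin R$, $R\cup\{v\}\ne[n]$ and $u=P_{vv}$. Let $d$ be either $1-u$, or $1-u-P_{vc}$ for some $c\notin R\cup\{v\}$. If $d\le\frac12$, then*

$$S_{R\cup\{v\}}(P)\le S_R(P)+5d\log(1/u).$$

**Theorem 4.3:** *(All eliminations) If $R=\mathrm{Select}(P)$, then $|K|\le1+8s/\tau$ and $S_R(P)\le S(P)+O(\delta s)$.*

**Theorem 4.4:** *(Iteration cost and accuracy) Bound runs in time $n^{O(1)}\exp(\delta^{-O(1/\delta)})$. Its output satisfies*

$$\log per(e^\theta)\le F,\qquad F-\langle P,\theta\rangle\le(1+O(\delta))s+O(\delta).$$

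**Corollary 4.5:** *For an absolute constant $C$ and $p=1/(1+C\delta)$, the output of SCE lies between $\log per(A)$ and $\log per_p(A)+C\delta$. The running time is $n^{O(1)}\exp(\delta^{-O(1/\delta)})$.*

### 4.3 Proofs

We write $C^{I,J}$ for the matrix $C$ with the rows $I$ and the columns $J$ deleted.

**Proof:** Of Theorem 4.1

Since $Y_\emptyset=per(e^\theta)$, it suffices to show $Y_R\le Y_{R\cup\{v\}}$ when the latter is finite. List $v$ first in $K$, and write

$$W_R=\begin{pmatrix}1+\ell&y^T\\x&C\end{pmatrix},\qquad\Delta=\det(I-B_{RR}).$$

Here $\ell$ is the weight of the walks that leave $v$ and return to it through $R$. Thus $Y_{R\cup\{v\}}$ is finite exactly when $Y_R$ is finite and $\ell<1$. Expanding the permanent along $v$, and splitting walks at their visits to $v$, we get

$$Y_R=\frac{(1+\ell)\,per(C)+\sum_{ij}x_iy_j\,per(C^{i,j})}{\Delta},\qquad Y_{R\cup\{v\}}=\frac{per\big(C+\frac{xy^T}{1-\ell}\big)}{(1-\ell)\Delta}.\tag{6}$$

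For any vectors $x$ and $z$,

$$per(C+xz^T)=\sum_{|I|=|J|}|I|!\,\prod_{i\in I}x_i\prod_{j\in J}z_j\;per(C^{I,J}).\tag{7}$$

Keep only the terms with $|I|\le1$, and use $1/(1-\ell)\ge1+\ell$. ∎

**Proof:** Of Theorem 4.2

We need two lemmas. The first is proved by the familiar switching of an alternating path, as in [14].

**Lemma 4.6:** *Let $C\ge0$ with $per(C)>0$, and let $h_{ij}=per(C^{i,j})/per(C)$. For $|I|=|J|$,*

$$per(C^{I,J})\le per(C)\,per\big((h_{ij})_{i\in I,j\in J}\big).$$

**Proof:** Fix $i\in I$, and superimpose perfect matchings of $C^{I,J}$ and of $C$. The component of row $i$ is a path whose first and last edges belong to the second matching. It therefore ends at a column $j\in J$. Exchange the two matchings along this path. The operation preserves the product of the weights, and it is injective because the path can be recovered. Hence

$$per(C^{I,J})\,per(C)\le\sum_{j\in J}per(C^{i,j})\,per(C^{I-i,J-j}).$$

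Now use induction on $|I|$. ∎

**Lemma 4.7:** *For interior $P$, the function $\Phi_R$ attains its minimum at a critical point $\theta^*$. We may choose $\theta^*$ so that $|\theta^*_{ij}|\le n^9$ and the rows of $B$ indexed by $R$ sum to $1$.*

**Proof:** At the point $\theta_{ij}=-\log2n$ (for $i\ne j$) we have $per(W_R)\le2^n$ and $\Delta\ge2^{-n}$. So $\inf\Phi_R\le n^2$.

Let $\Gamma$ be a simple directed cycle, and $\theta(\Gamma)$ the sum of $\theta$ along it. Move mass $\pm n^{-5}$ between the diagonal of $P$ and the arcs of $\Gamma$. This gives doubly stochastic matrices $P'$. By Theorem 4.1 and (1), $\Phi_R(\theta)\ge\langle P'-P,\theta\rangle$, and so $\Phi_R(\theta)\ge n^{-5}|\theta(\Gamma)|$.

Conjugating $B$ by a positive diagonal matrix does not change $\Phi_R$. Use this to make $\theta_{1j}=0$ for all $j$. The cycles of length two and three through $1$ then show that $|\theta_{ij}|\le2n^7$ whenever $\Phi_R\le n^2$. Moreover $per(W_R)\ge1$, so $\Phi_R$ tends to infinity at the boundary of its open domain. Therefore the minimum is attained at a critical point.

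At this point $\log(1/\Delta)\le\log Y_R\le n^2+2n^8$. By Cramer's rule, the entries of $z=(I-B_{RR})^{-1}B_{RK}\mathbf 1$ lie between $e^{-2n^7}$ and $e^{6n^8}$. Extend $z$ by $1$ on $K$, and replace $B_{ij}$ by $B_{ij}z_j/z_i$. ∎

We return to the theorem, and use the notation of (6) at $\theta^*$. Write $y=y^0+y^1$, where $y^0$ has the single nonzero entry $B_{vc}$, in position $c$. If $d=1-u$, take $y^0=0$. Call the other entries in row $v$ of $B$ *minor*. Their total mass in $P$ is $d$.

The quantities $\ell$ and $y^1$ are linear forms in the minor entries, while $x$, $C$ and $\Delta$ do not depend on row $v$ of $B$. Put

$$g_0=\sum_{ij}x_iy^0_jh_{ij},\qquad g_1=\sum_{ij}x_iy^1_jh_{ij},\qquad T=1+g_0+g_1+\ell.$$

Then $Y_R=T\,per(C)/\Delta$. The critical point equations give $g_0/T=1-u-d$ and $(g_1+\ell)/T=d$. Consequently $T=1/u$.

Obtain $\theta'$ from $\theta^*$ by multiplying the minor entries of $B$ by $u$. This raises $-\langle P,\theta\rangle$ by $d\log(1/u)$. It replaces $\ell$ and $g_1$ by $\ell'=u\ell$ and $g_1'=ug_1$, where $\ell'+g_1'=d<1$.

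Apply (7) and Lemma 4.6 with $z=(y^0+uy^1)/(1-\ell')$. They bound $per(C+xz^T)/per(C)$ by the sum of $\prod_tx_{i_t}z_{j_t}h_{i_tj_t}$ over all ordered sequences of pairs $(i_t,j_t)$ with distinct rows and distinct columns. At most one factor in such a product can come from $y^0$. With $\alpha_0=g_0/(1-\ell')$ and $\alpha_1=g_1'/(1-\ell')$, the sum is therefore at most

$$\sum_{r\ge0}\big(\alpha_1^r+r\alpha_0\alpha_1^{r-1}\big)=\frac1{1-\alpha_1}+\frac{\alpha_0}{(1-\alpha_1)^2}.$$

Substituting in (6),

$$\frac{Y_{R\cup\{v\}}(\theta')}{Y_R(\theta^*)}\le u\Big(\frac1{1-d}+\frac{g_0}{(1-d)^2}\Big)=1+\frac{d(1-u-d)}{(1-d)^2}\le1+4d(1-u).$$

The theorem follows, since $1-u\le\log(1/u)$. ∎

**Proof:** Of Theorem 4.3

Write $o_v=1-P_{vv}$.

**Lemma 4.8:** $\sum_v\sum_{j\ne v}P_{vj}\log(o_v/P_{vj})\le4s$.

**Proof:** Apply Proposition 2.1 to $(P+I)/2$, whose value of $S$ is at most $s$. As in Vontobel [23], we split the sum into rows. For row $v$, let $y=o_v/2\le\frac12$, and let $H$ be the entropy of the distribution $\pi_j=P_{vj}/o_v$, $j\ne v$. Use the expansion

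$$(1-x)\log(1-x)=-x+\sum_{r\ge2}\frac{x^r}{r(r-1)}$$

and the inequality $1-\sum_j\pi_j^r\le(r-1)H$. The row contributes

$$yH-\sum_{r\ge2}\frac{y^r\big(1-\sum_j\pi_j^r\big)}{r(r-1)}\ge yH-H\sum_{r\ge2}\frac{y^r}r\ge\frac{yH}2=\frac{o_vH}4.\quad∎$$

For $j\ne v,c(v)$ we have $P_{vj}\le o_v/2$. By the lemma, these entries have total mass at most $4s/\log2$.

For a pointer cycle $\Gamma$, let $t_\Gamma$ be the entry of $P$ on its erased pointer. Form a random permutation by including each $\Gamma$ independently with probability $t_\Gamma/2$, and fixing all other indices. Its off-diagonal marginals are at most those of $P$, and its entropy is at least $\log2\cdot\sum_\Gamma t_\Gamma$. Hence $\sum_\Gamma t_\Gamma\le s/\log2$. Altogether

$$\sum_vd_v\le5s/\log2\le8s,$$

which proves the bound on $|K|$.

The remaining pointers form a forest. We can therefore eliminate the indices of $R$ one at a time so that, when a nonroot $v$ is eliminated, $c(v)$ is still present. As $P_{vv}\ge\delta/2$, we have $\log(1/P_{vv})\le2o_v\log(2/\delta)$. Theorem 4.2 gives

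$$S_R(P)-S(P)\le10\log(2/\delta)\sum_{v\in R}d_vo_v.$$

The indices with $o_v\le\sqrt\tau$ contribute at most $8s\sqrt\tau$ to the last sum. They include all roots in $R$.

For every other $v\in R$, each entry $P_{vj}$ counted in $d_v$ is at most $\tau$, so $\log(o_v/P_{vj})\ge\frac12\log(1/\tau)$. By Lemma 4.8, these indices contribute at most $8s/\log(1/\tau)$. Since $\log(1/\tau)=\delta^{-1}\log(1/\delta)$, the total loss is $O(\delta s)$. ∎

**Proof:** Of Theorem 4.4

There are $n^{O(1)}$ iterations, and in case (b) the entries of $\log W_R$ are $O(n^{10})$ in absolute value. Corollary 3.5 gives the time bound.

Every recorded pair has $F\ge\log Y_R(\theta)\ge\log per(e^\theta)$, by Theorem 4.1. The final rounding preserves the inequality $F\ge\log per(e^\theta)$.

Let $r=n^{-3}$, and consider the cube $\theta^*-2r\le x\le\theta^*$ in the off-diagonal coordinates. Denote its center by $x_0$. By monotonicity, every $x$ in the cube satisfies the row constraints and has

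$$\Phi_R(x)\le S_R(P)+2rn.$$

We claim that in some iteration there is a point $x$ of the cube with $G(x)\ge G(\theta)$. Recall that $G$ is convex, so the claim is clear if a gradient vanishes. Otherwise let $g$ denote the exact unit gradient. The rounding errors are $O(n^{-5})$, so by Proposition 2.4 some iteration has $\langle g,\theta-x_0\rangle<r$. Then $x=x_0+rg$ lies in the cube and $\langle g,x-\theta\rangle>0$. This proves the claim.

That iteration cannot be in case (a), where $G(\theta)>1\ge G(x)$. So it is in case (b). By Corollary 3.5, and by (1) applied to $W_R$ at the point $x$,

$$F-\langle P,\theta\rangle\le G(\theta)+S(Q)+\delta\tau|K|\le G(x)+S(Q)+\delta\tau|K|\le\Phi_R(x)+\delta\tau|K|.$$

Now apply Theorem 4.3, together with $S(P)\le s$ and $n^{-2}\le\delta$. ∎

**Proof:** Of Corollary 4.5

By the concavity of $S$, (1) and Theorem 4.4, every doubly stochastic $X$ satisfies

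$$(1-\delta)S(X)\le S(P(X))\le F_i-\langle P(X),\theta_i\rangle.$$

So $L_i(X)\ge\langle X,a\rangle+S(X)$. If $X^*$ attains the maximum in (1) for $p=1$, then $L_i(X^*)\ge\log per(A)$ for all $i$. Also $L_i(X^*)-L_i(X_i)=\langle g_i,X_i-X^*\rangle$. By Proposition 2.4, the output is at least $\log per(A)$. The $g_i$ are polynomially bounded, so Bound is called $n^{O(1)}$ times.

For the upper bound, fix $i$, put $P=P(X_i)$, and let $P'$ attain $S^\downarrow(P)$. Recall that $a\le0$, that its diagonal vanishes, and that $|\langle P^0,a\rangle|\le1$. Hence

$$\langle X_i,a\rangle\le(1-\delta)\langle X_i,a\rangle\le\langle P,a\rangle+\delta\le\langle P',a\rangle+\delta.$$

Theorem 4.4 now gives

$$L_i(X_i)\le\langle P',a\rangle+(1+O(\delta))S(P')+O(\delta).$$

By (1), this is at most $\log per_p(A)+O(\delta)$, for a suitable $C$. ∎

## 5 Approximating the permanent

It remains to reduce an arbitrary input to the form used above. If the support has no perfect matching, we output $0$. If $\epsilon=O(1/n)$, exact evaluation in $2^{O(n)}$ operations is within both time bounds. So assume that $\epsilon n$ is large.

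We use the preprocessing of [17], implemented by the Hungarian method (see also [6]). With products in place of sums, it takes $O(mn+n^2\log n)$ operations [9]. It permutes and scales $A$ to a matrix $A'$ with unit diagonal and entries at most $1$. The scaling factors are products of entries and their inverses along paths, so they have polynomial length. Every $per_p$ is multiplied by the same known number.

**Proposition 5.1:** *Let $a_{ii}=0$. For $i\ne j$, let $a_{ij}\le0$ be a multiple of $n^{-3}$ with*

$$0\le a_{ij}-\log\max(A'_{ij},n^{-5n})\le2n^{-3}.$$

*Then for $\frac12\le p\le1$,*

$$per_p(A')\le per_p(e^a)\le(1+O(n^{-2}))\,per_p(A').$$

**Proof:** The identity permutation shows that $\sum_\sigma A'(\sigma)^p\ge1$. Raising the small entries to $n^{-5n}$ adds at most $n!\,n^{-5n/2}$ to this sum. The rounding multiplies each term by at most $e^{2/n^2}$. ∎

Each $a_{ij}$ is found with $O(\log n)$ operations, by binary search among the powers of $1+n^{-3}$. From then on, the computation does not depend on the sizes of the original entries.

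For Theorem 1.1, apply Corollary 4.5 with $\delta$ a sufficiently small constant multiple of $\epsilon$. Then exponentiate, round up and undo the scaling. Here we use that $per_p$ is nonincreasing in $p$. The time is polynomial as soon as $\epsilon^{-O(1/\epsilon)}\le\log n$, which holds for the stated choice of $\epsilon$.

For Theorem 1.2, compute $a_{ij}$ only on the support of $A'$ and apply Corollary 3.5. If the entries have $n^{O(1)}$ bits, their logarithms are already polynomially bounded, and can be read off from their lengths and leading bits. The preprocessing is then unnecessary. In this case Proposition 2.3 tests for a perfect matching, and the answer is given in floating point. This proves both theorems.

### 5.1 Perfect Matchings

**Corollary 5.2:** *Let $G$ be a bipartite graph with $n$ vertices on each side and $\nu$ perfect matchings. An integer $f$ with*

$$\nu\le f\le\nu^{1+O(\log\log\log n/\log\log n)}$$

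*can be computed in deterministic polynomial time.*

**Proof:** Round down the output of Theorem 1.1, which lies between $\nu$ and $(1+\epsilon)\nu^{1+\epsilon}$. The result is exact for $\nu\le1$. For $\nu\ge2$ we have $1+\epsilon\le\nu^{2\epsilon}$. ∎

## 6 Conclusions

The running time in Theorem 1.1 grows at least doubly exponentially with $1/\epsilon$. One exponential comes from the evaluation of the monomer-dimer model. The other comes from the size of the reduced matrix in Theorem 4.3, and we do not know whether $s\cdot\delta^{-O(1)}$ indices would suffice. We also do not know how to obtain the entropy-sensitive guarantee in almost linear time.

A polynomial dependence on $1/\epsilon$ in either theorem would give a deterministic fully polynomial approximation scheme for the permanent. That problem remains open.
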